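# Hit Ratios in LLM Serving under Unknown Traffic: A Sharp Double-Logarithmic Law in the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical prescriptions for KV-cache eviction in multi-turn large language model (LLM) serving are usually tuned to known arrival rates. We determine how much is lost when the rates are unknown and vary arbitrarily over time. We use the multi-turn conversation model of Gao, Simchi-Levi and Yao, in the mean-field limit where traffic and memory grow proportionally. Conversations are independent and share no blocks. The distributions of their turn counts and of their continuous interarrival times are known. The *gap* of a policy is the amount by which its hit ratio falls short of the hit ratio with unlimited memory. Suppose that a policy with full knowledge of the traffic can achieve gap $m$. We prove that the smallest gap that can be guaranteed without this knowledge, in the worst case over workloads and traffic, is $(1+o(1))\,m\ln\ln(1/m)$ as $m\to0$. A new policy, seed-and-grow, attains this bound, and its guarantee depends on neither the number of workflows nor their distributions. LRU and fixed quotas admit no bound that vanishes with $m$. For $J$ workflows, we also show that the optimal worst-case factor against the best time-varying LRU quotas is $\ln J+\ln\ln J+O(1)$.

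## 1. Introduction

In November 2026, Miao et al. (2026) reported that a change of cache retention rule reduced the loss of previously computed prefix tokens from 13.26% to 2.17% in an agent-serving experiment. Such losses are expensive, since major providers charge at least ten times as much for an uncached input token as for a cached one (Gao et al. 2026, Table 1). How small the loss can be made depends on what the server knows. In this paper, we study the value of knowing the future traffic.

### 1.1 The Importance of Unknown Traffic

Gao et al. (2026) introduce the multi-turn conversation model (MCM) and derive the mean-field hit ratio of the least-recently-used (LRU) policy. They improve on it with workflow-aware quota LRU (WAQ-LRU), which assigns each workflow a fixed share of the memory.

Computing these shares requires two kinds of input. The first describes a single conversation: how many turns it has, and how long it pauses between them. Every logged conversation is a sample of this behavior. The second is the arrival rate of each workflow. A batch of agents or a rerouted customer can change these rates within the lifetime of a cache entry.

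Eviction cannot be undone, so reacting to a change after it occurs may be too late. Whether a slow conversation should yield its memory to a burst of fast ones depends on how much fast traffic will follow. Example 1 shows that LRU, fixed quotas and two natural priority rules all fail for reasons of this kind.

### 1.2 Characterizing the Price of Unknown Traffic

We measure a policy by its *gap* $h_{\max}-h$. Here $h$ is its hit ratio and $h_{\max}$ is the hit ratio with unlimited memory. The gap is the fraction of requested blocks that are recomputed because of eviction. A policy is *informed* if it knows all future conversation arrivals, and *blind* if it knows neither these arrivals nor their rates. Neither kind of policy knows when a conversation will return.

> *Research question 1: If an informed policy can achieve gap $m$, what gap can a blind policy guarantee?*

In the mean-field limit, and in the worst case over workloads, the answer is $(1+o(1))\,m\ln\ln(1/m)$ as $m\to0$ (Theorem 1). Hence no constant factor is possible, but the necessary factor grows extremely slowly.

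### 1.3 Tracking Time-Varying Workflow Quotas

When traffic varies, the natural extension of WAQ-LRU lets the quotas vary with it.

> *Research question 2: How closely can a blind policy track the best informed schedule of quotas?*

With $J$ workflows, the optimal worst-case factor between the two mean-field gaps is $\ln J+\ln\ln J+O(1)$ (Theorem 2).

### 1.4 Main Contributions

All results assume the model of Section 3, in which conversations are independent and their distributions are known.

1. ***A Policy for Arbitrary Traffic.*** We construct the seed-and-grow policy and compare it with all informed policies. We need no stationarity, no bound on burstiness and no monotonicity of hazard rates. For divisible blocks, the guarantee holds at every capacity.
2. ***A Matching Lower Bound.*** No blind policy improves on the leading term $m\ln\ln(1/m)$, including its constant. This holds even for exponential interarrival times and at most two turns, with a number of workflows that grows as $m\to0$.
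3. ***Optimal Quota Tracking.*** We determine the optimal factor against time-varying quotas up to an additive $2+o(1)$ as $J\to\infty$.

**Organization.** Section 2 reviews prior work, and Section 3 sets up the model. Sections 4 and 5 answer the two research questions. Section 6 concludes. All proofs are in the appendices.

### 1.5 Notation

We write $\overline F=1-F$ for the tail of a distribution function $F$, and $\#S$ for the size of a finite set $S$. We set $g(p):=p\ln\ln(e/p)$ on $(0,1]$ and $g(0):=0$. With $u=\ln(e/p)$ we have $g'(p)=\ln u-1/u$. Thus $g$ is continuous and concave, and $g'\ge-1$.

## 2. Prior Work

### 2.1 Analytical Models for KV-Cache Management

Zhang et al. (2025) study tail-optimal eviction in a Markovian conversation model. Gao et al. (2026) allow general turn counts and interarrival times under stationary arrivals. Their quotas follow earlier work on cache partitioning by Qureshi and Patt (2006) and Chu et al. (2016). Miao et al. (2026) treat admission, routing and retention together. Their asymptotically optimal policy allows time-dependent arrivals, but it is computed from specified arrival distributions. Wu et al. (2026) drop all stochastic assumptions and obtain competitive ratios that grow logarithmically with the cache size.

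We keep the stochastic description of each conversation and let the traffic be arbitrary. Our bounds do not grow with the cache size.

### 2.2 Competitive Analysis of Caching

Lund et al. (1999) use distributional information to come within a constant factor of the best online paging policy. Their objective counts all faults. In the MCM this includes the first computation of every block, so their bound does not control the gap.

The closest results concern weighted paging. Bansal et al. (2012) obtain a ratio logarithmic in the cache size by increasing evicted fractions multiplicatively. Bansal et al. (2022) assume that each request reveals the time of the next request for the same page. They obtain the ratio $O(\log\ell)$ for $\ell$ distinct weights, and hence $O(\log\log W)$ for weights in $[1,W]$. Jiang et al. (2020) and Antoniadis et al. (2020) give lower bounds of order $\log\ell$.

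If return probabilities are read as weights, these results suggest a double logarithm, but they do not yield Theorem 1. Our return times are unknown, and the bound of Bansal et al. (2022) pays for every misprediction, even on pages that no policy evicts. Our weights also fall while a block waits. Finally, their reductions lose constant factors, whereas we identify the leading constant.

We borrow three ideas. Multiplicative growth comes from Bansal et al. (2012). Applying the rule of Belady (1966) within weight classes comes from Bansal et al. (2022). The nested random bursts of our lower bound adapt the construction of Jiang et al. (2020). To our knowledge, the seeding and inheritance steps of our policy, and their analysis, are new.

## 3. The Model

### 3.1 Multi-Turn Conversations with Time-Varying Traffic

A *workload* consists of finitely many workflows $c=1,\dots,J$. A workflow-$c$ conversation has $M_c\ge1$ turns. The interarrival times (IATs) between its turns are positive and i.i.d., with a continuous distribution function $F_c$. Turn $\ell$ adds $Z_{c,\ell}\ge1$ blocks and requests the whole session, which has $R_{c,\ell}=Z_{c,1}+\dots+Z_{c,\ell}$ blocks.

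The turn count, the IAT sequence and the increment sequence are mutually independent. Different conversations are independent and share no blocks. The terminal size $B_c=R_{c,M_c}$ satisfies $\mathbb E[B_c^4]<\infty$. These conditions are implied by those of Gao et al. (2026).

A *traffic profile* $\lambda=(\lambda_c(\cdot))_{c\le J}$ consists of nonnegative integrable functions on $[0,\infty)$ with positive total integral. System $N$ has room for $N$ blocks and starts empty. Its conversations start according to independent Poisson processes with intensities $N\lambda_c(t)$. Almost surely there are finitely many turns, and they occur at distinct times, which we call *epochs*.

We regard a block that is requested again as a new block. Each block is therefore created at a turn and is *idle* until the next turn of its conversation. At that turn it *returns*. If there is no next turn, it stays idle forever. Terminations are not announced.

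Let $Q$ be the total number of blocks, that is, the total requested workload. Since $M_c\le B_c$, we have $Q\le\sum_iB_i^2$, where the sum runs over conversations. Hence $\mathbb E[Q]=\Theta(N)$ and $\mathbb E[Q^2]=O(N^2)$.

### 3.2 Caching Policies and the Hit Ratio Gap

At each epoch, a policy evicts idle blocks, possibly including those just created, so that at most $N$ remain. An evicted block that returns is a *miss*. The blocks of a session return together, so we may assume that each session is evicted from its end. The prefix-hit rule then causes no further misses. The *gap* of a policy $\pi$ is
$$
m^{\pi,(N)}(\lambda):=\frac{\mathbb E[\text{number of misses}]}{\mathbb E[Q]}=h_{\max}-h^{\pi,(N)}.
$$

**Definition 1 (Blind and Informed Policies).** A *blind* policy uses the workload, $N$, the turns observed so far and independent randomization. An *informed* policy may also use $\lambda$ and the start times and workflows of all future conversations.

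We write $\mathcal G_t$ for the information available to an informed policy at time $t$. The mean-field gaps are
$$
m^\pi(\lambda):=\limsup_{N\to\infty}m^{\pi,(N)}(\lambda),\qquad
m^*(\lambda):=\limsup_{N\to\infty}\ \inf_{\pi\text{ informed}}m^{\pi,(N)}(\lambda).
$$

**Example 1 (Failure of Standard Rules).** Take two workflows with unit increments, exponential IATs and at most two turns. A slow conversation always has a second turn, and a fast one has it with probability $p<1$. A burst brings $N$ conversations on average. Consider the limit in which bursts are much shorter than fast IATs, and the whole arrival pattern is much shorter than slow IATs.

- Suppose that one fast burst immediately follows one slow burst. Keeping the slow sessions gives $m^*\le p/4$. LRU flushes them, and so does the rule that keeps the highest instantaneous return rates. Both have gap at least $1/6$.
- Suppose that many well-spaced fast bursts follow one slow burst. Then $m^*\to0$ as their number grows. The rule that keeps the highest return probabilities has gap tending to $p/(1+2p)$.
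- Suppose that there is a single burst, so that $m^*=0$. Any fixed quotas miss at least half of its returning blocks if it belongs to the workflow with the smaller quota.

Thus none of these rules has a gap bounded by a function of $m^*$ that tends to zero with $m^*$.

### 3.3 Prices and Fractional Policies

Consider, at an epoch $t$, a workflow-$c$ session that has been idle for time $a$ since its turn $\ell$. Let $q=\mathbb P(M_c>\ell\mid M_c\ge\ell)$. By independence, each of its blocks $j$ returns with conditional probability
$$
p_j(t):=\mathbb P(j\text{ returns}\mid\mathcal G_t)=\frac{q\overline F_c(a)}{1-q+q\overline F_c(a)}.
$$
We call $p_j(t)$ the *price* of $j$. It is nonincreasing in $t$, and a blind policy can compute it. When the price is positive,
$$
\mathbb P(j\text{ returns in }(t,t+s]\mid\mathcal G_t)=p_j(t)\Big(1-\frac{\overline F_c(a+s)}{\overline F_c(a)}\Big). \tag{1}
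$$

A *fractional policy* maintains a nondecreasing evicted fraction $z_j\in[0,1]$ for each idle block, with $\sum_j(1-z_j)\le N$ after every epoch. A returning block counts as $z_j$ misses. Conditioning on $\mathcal G_t$ at each epoch gives, for ordinary and fractional policies alike,
$$
\mathbb E[\text{number of misses}]=\mathbb E\Big[\sum_{\text{epochs }t}\ \sum_jp_j(t)\,\Delta z_j(t)\Big]. \tag{2}
$$

Fractional policies can be implemented without loss in the mean-field limit.

**Lemma 1 (Mean-Field Rounding).** *Consider a fractional policy whose decisions are determined by the workload, $N$ and the turns observed so far. There is a blind policy whose gap exceeds that of the fractional policy by at most $o(1)$ as $N\to\infty$, for every traffic profile.*

## 4. The Price of Unknown Traffic

We first state the main result. We then describe the policy and the finite-capacity inequality behind it. The proofs are in Appendices A and C.

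### 4.1 The Double-Logarithmic Law

For $0<\varepsilon\le1/10$, define
$$
\Phi_\varepsilon(m):=(1+7\varepsilon)\,m\ln\ln(e/m)+\frac{7\ln(1/\varepsilon)}{\varepsilon}\,m,\qquad \Phi_\varepsilon(0):=0 .
$$
This function is continuous and increasing on $[0,1]$. The best guarantee available to blind policies is
$$
V(m):=\sup_{\text{workloads}}\ \inf_{\pi\text{ blind}}\ \sup_{\lambda:\,m^*(\lambda)\le m}m^\pi(\lambda).
$$

**Theorem 1 (Price of Unknown Traffic).** *Consider the model of Section 3.*

*(a) For every workload and every $\varepsilon\in(0,1/10]$, the blind policy $\mathrm{SG}(\varepsilon)$ satisfies*
$$
m^{\mathrm{SG}(\varepsilon)}(\lambda)\le\Phi_\varepsilon\big(m^*(\lambda)\big)\qquad\text{for every traffic profile }\lambda.
$$

*(b) For every sufficiently small $m>0$, there is a workload on which every blind policy $\pi$ has a profile $\lambda$ with*
$$
m^*(\lambda)\le m\qquad\text{and}\qquad m^\pi(\lambda)\ge m\big(\ln\ln(1/m)-2\big).
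$$
*This workload has unit increments, exponential IATs and at most two turns per conversation.*

*Consequently, $V(m)=(1+o(1))\,m\ln\ln(1/m)$ as $m\to0$.*

The last statement follows from (a) and (b) by taking $\varepsilon=(\ln\ln(1/m))^{-1/2}$.

### 4.2 The Seed-and-Grow Policy

For $k=0,1,2,\dots$, define the weight and the seed size of *class* $k$ by
$$
w_k:=(1-\varepsilon)^k,\qquad \eta_k:=\varepsilon^4(1+\varepsilon k)^{-(1+\varepsilon)}.
$$

The policy divides the idle time of a block into *leases*, during each of which the price is almost constant. Suppose that a lease $u$ is opened at time $t$ for a workflow-$c$ block with age $a$ and price $p>0$. The lease has three attributes.

- Its *class* $k(u)$ is the index $k$ with $(1-\varepsilon)w_k<p\le w_k$. We call $w_{k(u)}$ its weight.
- Its *deadline* is $t+s$, where $s$ is the smallest solution of $\overline F_c(a+s)=(1-\varepsilon)\overline F_c(a)$.
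- Its *level* $x_u\in[0,1]$ starts at $0$.

The open leases of a class are ordered by deadline, with ties broken by a fixed rule. The operation $\mathrm{Inject}(k,\alpha)$ visits the open leases of class $k$ from the latest to the earliest. At each lease $u$, it replaces the pair $(x_u,\alpha)$ by $(\max\{x_u,\alpha\},\min\{x_u,\alpha\})$.

The policy also keeps an internal clock $Y$, which starts at $0$ and is never reset.

> **Algorithm 1: Fractional Seed-and-Grow.** At each epoch $t$:
>
> 1. *Renew.* Close every lease whose block has just returned or whose deadline is earlier than $t$. Open a lease for every idle block of positive price that has none.
> 2. *Inherit.* For each lease $u$ just closed, in turn, call $\mathrm{Inject}(k,\varepsilon^2x_u)$ for all $k\ge k(u)$.
> 3. *Seed and grow.* While $\sum_{u\text{ open}}(1-x_u)>N$, advance $Y$ continuously and do the following.
>    - Whenever $Y$ reaches a positive multiple of $w_k$, call $\mathrm{Inject}(k,\eta_k)$. This is a *tick* of class $k$.
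>    - With $L:=\#\{u\text{ open}:x_u<1\}-N$, raise every level $x_u<1$ of an open lease at rate $dx_u/dY=x_u/(Lw_{k(u)})$.

Only finitely many classes contain open leases, and $L\ge1$ while the loop runs. We verify in Appendix A.2 that the loop terminates.

The evicted fraction $z_j$ of a block is the highest level that any of its leases has reached. If its price is zero, we set $z_j=1$. Step 3 makes these fractions feasible. The policy $\mathrm{SG}(\varepsilon)$ is their rounding by Lemma 1.

### 4.3 A Guarantee at Every Capacity

Theorem 1(a) follows from Lemma 1, the continuity and monotonicity of $\Phi_\varepsilon$, and the next result.

**Proposition 1 (Finite-Capacity Guarantee).** *For every workload, traffic profile, capacity $N$ and informed policy $\pi$, the gap of the fractional policy in Algorithm 1 is at most $\Phi_\varepsilon(m^{\pi,(N)}(\lambda))$.*

We close this section with a sketch of the proof. The policy pays at most about one expected miss per unit of $Y$. When $\pi$ evicts a block, we place a marker on a lease that can stand in for it. Seeding soon lifts that lease to level $\eta_k$, and growth then takes it to level one. The marker accounts for about $w_k\ln(1/\eta_k)$ units of $Y$. For a small price $p$, this is close to $p\ln\ln(e/p)$.

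The difficulty is that a marked lease may close many times before the evicted block returns. Starting afresh each time would multiply the double logarithm by a factor of order $1/\varepsilon$. Inheritance lets the marker move on while losing only a factor $\varepsilon^2$ in level. The double logarithm is therefore paid once per eviction of $\pi$.

## 5. Tracking Time-Varying Workflow Quotas

A *quota policy* is an informed policy that evicts the blocks of each workflow in LRU order. This class contains block-level LRU and WAQ-LRU, as well as WAQ-LRU with quotas that depend on time, on the state and on the future traffic. Define $m^{\mathrm{quota}}(\lambda)$ in the same way as $m^*(\lambda)$, with the infimum restricted to quota policies.

Against this benchmark, leases and inheritance are unnecessary. Let $J\ge2$ and $\eta:=1/(J\ln J)$.

> **Algorithm 2: Fractional Seed-and-Grow LRU.** At each epoch, set $z_j=1$ for all blocks of price zero. While $\sum_j(1-z_j)>N$, advance $Y$ continuously and do the following.
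>
> - With $L:=\#\{j\text{ idle}:z_j<1\}-N$, raise every $z_j<1$ at rate $z_j/(Lp_j)$.
> - In each workflow, raise the first block in LRU order that has $z_j<\eta$ at the additional rate $\eta/p_j$.

We call its rounding SG-LRU.

**Theorem 2 (Optimal Quota Tracking).** *Consider the model of Section 3 with $J\ge2$ workflows.*

*(a) For every workload and traffic profile, $m^{\text{SG-LRU}}(\lambda)\le\kappa_J\,m^{\mathrm{quota}}(\lambda)$, where*
$$
\kappa_J:=\Big(1+\frac1{\ln J}\Big)\big(1+\ln(J\ln J)\big)=\ln J+\ln\ln J+2+o(1).
$$

*(b) There are numbers $r_J\ge\ln J+\ln\ln J-o(1)$ with the following property. For every large $J$, there is a workload on which every blind policy $\pi$ has a profile with $m^\pi(\lambda)>0$ and $m^\pi(\lambda)\ge r_J\,m^{\mathrm{quota}}(\lambda)$.*

The proofs are in Appendices B and C.

**Remark 1.** A server with a forecast need not discard it. It can simulate one of our policies alongside a policy tuned to the forecast, and switching between the two causes at most $N$ extra misses. The combination method of Blum and Burch (2000) then incurs at most $1+\varepsilon$ times the expected misses of the better policy, plus $O(N/\varepsilon)$.

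## 6. Conclusion

We determined the worst-case value of knowing the traffic in the mean-field MCM. Without this knowledge, a small gap $m$ becomes $(1+o(1))\,m\ln\ln(1/m)$. Against time-varying quotas for $J$ workflows, the factor is $\ln J+\ln\ln J+O(1)$.

These results describe worst cases, and we report no serving experiments. The second term of $\Phi_\varepsilon$ is not optimized, and it dominates at gaps of practical size. The lower bounds use widely separated time scales. Natural next steps are to find the exact factor for small $J$, to learn the conversation distributions online, and to allow shared prefixes.

## Appendix A. Proofs of Lemma 1 and Proposition 1

### A.1 Proof of Lemma 1

Let $\gamma=N^{-1/4}$. At each turn, draw an independent uniform variable $U$ on $(0,1)$ for the session. Until its next turn, keep a prefix of the session whose length is the number of its blocks $j$ with $U<(1-\gamma)(1-z_j)$. This length is nonincreasing. If the rule ever calls for more than $N$ blocks, empty the memory and cache nothing afterwards. Call this event an overflow.

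Condition on all turns, which fixes the fractions, and let $S=\sum_iB_i^2$. After any epoch, the rule calls for a sum of independent variables, one in $[0,B_i]$ for each conversation $i$. The mean of this sum is at most $(1-\gamma)N$. There are at most $S$ epochs. By Hoeffding's inequality, the conditional probability of an overflow is at most $S\exp(-2N^{3/2}/S)$. Since $\mathbb E[S]=O(N)$, we obtain $\mathbb P(\text{overflow})\to0$.

A block fails the test $U<(1-\gamma)(1-z_j)$ with probability at most $z_j+\gamma$. By the Cauchy–Schwarz inequality, the expected number of additional misses is therefore at most
$$
\gamma\,\mathbb E[Q]+\sqrt{\mathbb E[Q^2]\,\mathbb P(\text{overflow})}=o(N).\qquad\square
$$

### A.2 Proof of Proposition 1

We first bound the cost of the policy by its clock. We then introduce markers, use them to bound the clock on each sample path, and take expectations. Where no confusion can arise, $Y$ also denotes the final value of the clock.

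We use two facts about the parameters:
$$
\sum_{k\ge0}\eta_k\le\varepsilon,\qquad\qquad w_k\ln(1/\eta_k)\text{ is nonincreasing in }k. \tag{3}
$$
The first holds because comparison with an integral bounds the sum by $\varepsilon^4(1+\varepsilon^{-2})$. The second holds because
$$
\ln(1/\eta_{k+1})-\ln(1/\eta_k)\le(1+\varepsilon)\varepsilon\le\varepsilon\ln(1/\eta_{k+1}).
$$

#### A.2.1 Injections and the Cost of the Policy

**Lemma A.1 (Effect of an Injection).** *The operation $\mathrm{Inject}(k,\alpha)$ lowers no level and raises the sum of the levels by at most $\alpha$. For each $s\in(0,\alpha]$, the latest open class-$k$ lease with level below $s$, if there is one, ends with level at least $s$.*

*Proof.* Each step preserves the sum of the level and the carried value, and the carried value stays nonnegative. This proves the first claim. The carried value remains at least $s$ while it passes leases of level at least $s$. It therefore lifts the first lease of smaller level to at least $s$. $\square$

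In particular, each tick of class $k$ lifts one more lease to level at least $\eta_k$, as long as some lease of that class is below this level. From there the level grows to one in finite clock time. Hence Step 3 terminates.

Let $C:=\sum_uw_{k(u)}x_u$, where the sum runs over all leases at their final levels. The fraction $z_j$ of a block of positive price rises by no more than the level of its lease, and its price is at most the weight of that lease. By (2), Algorithm 1 has at most $\mathbb E[C]$ expected misses.

**Lemma A.2 (Cost and Clock).** *On every sample path, $C\le\frac{1+\varepsilon}{1-\varepsilon}\,Y$.*

*Proof.* The loop condition is equivalent to $\sum_{u:\,x_u<1}x_u<L$, where the sum runs over open leases. Growth therefore increases $C$ at rate at most one. Class $k$ has at most $Y/w_k$ ticks, and each adds at most $w_k\eta_k$. By (3), the ticks add at most $\varepsilon Y$ in total. Inheritance from a lease $u$ adds at most
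$$
\varepsilon^2x_u\sum_{k\ge k(u)}w_k=\varepsilon\,w_{k(u)}x_u.
$$
Hence $C\le Y+\varepsilon Y+\varepsilon C$. $\square$

#### A.2.2 Markers

Run $\pi$ on the same sample path. Its evictions at an epoch are taken to occur between Steps 2 and 3. Let $P_j$ be the price of block $j$ when $\pi$ evicts it, with $P_j=0$ if $\pi$ never does. By (2), the expected number of misses of $\pi$ is
$$
\Lambda:=\mathbb E\Big[\sum_jP_j\Big].
$$

When $\pi$ evicts a block of positive price, we create a *marker* for that block. We delete the marker in Step 1 once the block has returned or its price is zero. The *home* of a marker is the currently open lease of its block. Each marker sits on a lease, which need not be its home, and no lease carries two markers. A lease that carries a marker is *marked*. An open marked lease $u$ is *cold* if $x_u<\eta_{k(u)}$.

Markers move in two ways.

*Placement.* A marker starts a placement when it is created. It also starts one when the lease $u$ on which it sits has closed and the marker has not been deleted. That placement is performed together with the injections for $u$ in Step 2.

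If the home of the marker is marked, the marker takes its home, and the displaced marker continues the placement. Each such step increases the number of markers at home. So we eventually reach a marker whose home is unmarked. That marker is put on the latest unmarked open lease $v$ in the class of its home. The placement adds only $v$ to the set of open marked leases. We call $k(v)$ its class and $w_{k(v)}$ its weight.

*Transfer.* Suppose that class $k$ has a cold lease just before one of its ticks. Let $v$ be the latest open lease of that class with level below $\eta_k$. By Lemma A.1, the tick lifts $v$ to level at least $\eta_k$. If $v$ is unmarked, we move a marker from a cold lease of class $k$ to $v$. In either case, the number of cold leases in class $k$ decreases.

Two invariants hold for every marker.

**(I1)** The class of the lease on which it sits is at most the class of its home.

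**(I2)** The deadline of that lease is at least the deadline of the home that the marker had when it last took part in a placement.

A placement establishes both invariants for every marker that it moves. A transfer preserves the class and does not decrease the deadline. Finally, prices fall, so successive leases of a block have nondecreasing classes.

By (I1), the classes of the homes met during a placement are nondecreasing. Thus the class of a placement is at least the class of the home of the marker that starts it.

Let $A$ be the total weight of all placements. Each marker starts at most one placement per epoch, so $A\le Q^2$ and $\mathbb E[A]<\infty$. Only a placement of class $k$ can increase the number of cold leases in class $k$, and it does so by at most one. Hence the leases that receive transfers have total weight at most $A$, counted with multiplicity.

#### A.2.3 A Sample-Path Bound on the Clock

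Let $D$ be the sum of $w_k\ln(1/\eta_k)$ over all markers, where $k$ is the class of the home of the marker at its creation.

**Lemma A.3 (Clock Bound).** *On every sample path, $Y\le D+(1+2\ln(1/\varepsilon))A$.*

*Proof.* We split the clock time according to whether a cold lease exists.

*Clock time with a cold lease.* Fix $k$, and divide the clock axis into cells $(iw_k,(i+1)w_k]$. Suppose that class $k$ has a cold lease at some point in the interior of a cell. Then its number of cold leases decreases within the cell, at the latest at the closing tick, unless the process ends first with this number positive. The number of such cells is therefore at most the number of increases. This is at most the number of placements of class $k$. Multiplying by $w_k$ and summing over $k$, we find that a cold lease exists for at most $A$ units of clock time.

*Clock time without a cold lease.* Define
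$$
\psi_k(x):=\ln\frac1{\max\{x,\eta_k\}}=\int_{\eta_k}^1\mathbf 1\{x<s\}\,\frac{ds}s,\qquad
\Psi:=\sum_{u\text{ marked}}w_{k(u)}\psi_{k(u)}(x_u).
$$
A closed lease keeps its term in $\Psi$ until its marker is deleted or starts a placement. The potential $\Psi$ starts at zero and is nonnegative. Raising levels, deleting markers and making transfers never increase it.

Suppose that $n$ leases are open in Step 3. Since $\pi$ holds at most $N$ blocks, at least $n-N$ of these leases are marked. Exactly $n-N-L$ open leases have level one. Hence at least $L$ marked leases have level below one. If none of them is cold, each of their terms in $\Psi$ decreases at rate $1/L$. So the clock time without a cold lease is at most the total increase of $\Psi$ at placements.

*Increase at placements.* By (3), the placements of newly created markers increase $\Psi$ by at most $D$ in total.

Now consider a placement caused by the closing of a lease of class $k$ and level $x$. Let $v$ be the newly marked lease and $k'$ its class. By (I1) we have $k'\ge k$, so class $k'$ receives an injection of size $\alpha=\varepsilon^2x$. Let $H$ be the set of open marked leases of class $k'$ before the placement. For each $s\in(0,1]$, compare
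$$
\#\{u\in H:x_u<s\}\ \text{before the injection}\quad\text{with}\quad\#\{u\in H\cup\{v\}:x_u<s\}\ \text{after it}.
$$
The second count exceeds the first by at most one. We claim that it does not exceed the first when $s\le\alpha$. This is clear if $x_v\ge s$ before the injection. Otherwise, the latest lease with level below $s$ is $v$ or is later than $v$. By the choice of $v$, this lease belongs to $H\cup\{v\}$. By Lemma A.1, it is lifted to level at least $s$. This proves the claim.

Integrating against $ds/s$, the open leases of class $k'$ add at most $w_{k'}\psi_{k'}(\varepsilon^2x)$ to $\Psi$. By (3),
$$
w_{k'}\psi_{k'}(\varepsilon^2x)\le w_{k'}\psi_{k'}(x)+2w_{k'}\ln(1/\varepsilon)\le w_k\psi_k(x)+2w_{k'}\ln(1/\varepsilon).
$$
The term $w_k\psi_k(x)$ leaves $\Psi$ at the same moment. These placements therefore increase $\Psi$ by at most $2\ln(1/\varepsilon)A$ in total. Adding the three contributions proves the lemma. $\square$

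#### A.2.4 The Expected Weight of Placements

Suppose that a lease of weight $w$ is open after Step 1 of an epoch $t$, and let $j$ be its block. The definitions of class and deadline, together with (1), give
$$
(1-\varepsilon)^2w\le p_j(t)\le w,\qquad
\mathbb P(j\text{ returns by the deadline}\mid\mathcal G_t)\le\varepsilon\,p_j(t). \tag{4}
$$
At the epoch when the lease is opened, the last inequality is an equality and $p_j(t)\ge(1-\varepsilon)w$.

**Lemma A.4 (Placement Bound).** *We have $\mathbb E[A]\le2\Lambda/\varepsilon$.*

*Proof.* A placement has one of three causes.

*A marker is created.* The placement weighs no more than the home of the marker. By (4), these placements have expected total weight at most $\Lambda/(1-\varepsilon)^2$.

*A marked lease closes at an epoch later than its deadline.* Charge the placement to the current home of the marker, which weighs at least as much. By (I2), the home that the marker had at its previous placement has also closed. So the current home was opened after that placement. It follows that each lease is charged at most once, and only if its block was evicted by $\pi$ before the lease was opened.

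When such a lease of weight $w$ is opened, its block returns by the deadline with conditional probability at least $\varepsilon(1-\varepsilon)w$. That event is a miss of $\pi$. For different leases of one block, these events are disjoint. Hence these placements have expected total weight at most $\Lambda/(\varepsilon(1-\varepsilon))$.

*A marked lease closes because its block returns by the deadline.* The placement weighs no more than this lease. Charge it to the last occasion on which the lease became marked. Every such occasion is a placement or a transfer, so their total weight is at most $2A$. Each occasion is determined by $\mathcal G_t$ at its epoch $t$. By (4), it is charged with conditional probability at most $\varepsilon$. These placements therefore have expected total weight at most $2\varepsilon\,\mathbb E[A]$.

Adding the three bounds gives $(1-2\varepsilon)\,\mathbb E[A]\le\Lambda/(\varepsilon(1-\varepsilon)^2)$. The lemma follows because $\varepsilon\le1/10$. $\square$

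#### A.2.5 Completing the Proof

Let $m=\Lambda/\mathbb E[Q]$ be the gap of $\pi$. If the marker of block $j$ is created with a home of class $k$, then $P_j\le w_k\le e^{-\varepsilon k}$. Hence $1+\varepsilon k\le\ln(e/P_j)$, and (4) gives
$$
w_k\ln(1/\eta_k)\le\frac{(1+\varepsilon)\,g(P_j)+4P_j\ln(1/\varepsilon)}{(1-\varepsilon)^2}.
$$
There are $Q$ blocks, so $\mathbb E[\sum_j\delta_{P_j}]/\mathbb E[Q]$ is a probability measure with mean $m$. Jensen's inequality yields $\mathbb E[\sum_jg(P_j)]\le\mathbb E[Q]\,g(m)$. Combining this with Lemmas A.2–A.4,
$$
\frac{\mathbb E[C]}{\mathbb E[Q]}\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^3}\,g(m)+\frac{1+\varepsilon}{1-\varepsilon}\left(\frac{4\ln(1/\varepsilon)}{(1-\varepsilon)^2}+\frac{2+4\ln(1/\varepsilon)}{\varepsilon}\right)m.
$$
For $\varepsilon\le1/10$, the two coefficients are at most $1+7\varepsilon$ and $7\ln(1/\varepsilon)/\varepsilon$, respectively. This proves Proposition 1. $\square$

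## Appendix B. Proof of Theorem 2(a)

The loop of Algorithm 2 terminates, because seeding lifts the blocks one by one to $\eta$, and growth then takes them to one. While the loop runs, $\sum_{j:\,z_j<1}z_j<L$. Hence $\sum_jp_j\,dz_j\le(1+J\eta)\,dY$. By (2), the expected number of misses is at most $(1+J\eta)\,\mathbb E[Y]$.

Fix a quota policy $\pi$, let it act first at each epoch, and define $P_j$ as in Appendix A.2.2. Call an idle block *absent* if $\pi$ has evicted it. The price of an absent block is at most $P_j$. In each workflow, the absent blocks form an initial segment of the LRU order.

Suppose first that some absent block has $z_j<\eta$. Then the block being seeded in its workflow is also absent. An absent block $j$ that is being seeded rises at rate at least $\eta/P_j$, so it can be seeded for at most $P_j$ units of clock time. This case therefore lasts for at most $\sum_jP_j$ units in total.

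Suppose next that every absent block has $z_j\ge\eta$. There are $N+L$ idle blocks with $z_j<1$, and $\pi$ holds at most $N$ of them. So at least $L$ absent blocks have $z_j\in[\eta,1)$. For each of them, $P_j\ln z_j$ increases at rate at least $1/L$. This case therefore lasts for at most $\ln(1/\eta)\sum_jP_j$ units.

It follows that the expected number of misses is at most $(1+J\eta)(1+\ln(1/\eta))=\kappa_J$ times that of $\pi$. Lemma 1 completes the proof. $\square$

## Appendix C. Proofs of Theorems 1(b) and 2(b)

We construct a random traffic profile with finitely many outcomes. We bound the misses of every blind policy from below, and then give a good schedule of quotas for each outcome.

### C.1 The Construction

Let $J$ be large, and set
$$
\rho:=J^{-2},\qquad n:=\rho^{-J},\qquad b:=\frac{1-\rho}{J-1},\qquad p_c:=\tfrac12\rho^{\,2J+1-c}\quad(c=1,\dots,J).
$$
Then $p_c\rho^{c-1}=p_1$ and $2np_J=\rho$. Choose $\Gamma>1$ so large that
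$$
e^{-2n/\Gamma}(1-e^{-\Gamma})\ge1-\rho\qquad\text{and}\qquad nJe^{-\Gamma}\le\rho p_1. \tag{5}
$$
Workflow $c$ has unit increments. Its conversations have two turns with probability $p_c$ and one turn otherwise. Its IATs are exponential with mean $\Gamma^{2c-1}$.

Let $K_0=J$. Let $K_1,K_2,\dots$ be i.i.d. on $\{1,\dots,J\}$ with $\mathbb P(K_i\ge c)=\rho^{c-1}$. Let $\tau$ be the smaller of $n$ and the first index $i\ge1$ with $K_i=J$.

The profile consists of rounds $i=1,\dots,\tau$. Round $i$ begins with a burst of length one, during which $\lambda_c=b$ for $c\le K_{i-1}$ and $\lambda_c=0$ otherwise. It ends with a pause of length $\Gamma^{2K_i}$, during which no conversation starts.

The conversations of one active workflow in one burst form a *batch*. A batch is *current* from the start of its burst until the next batch of its workflow begins. There are at most $nJ$ batches, and each round has exactly one current batch per workflow.

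### C.2 Blind Policies

**Lemma C.1.** *For every $N$ and every blind policy, the expected number of misses, averaged over the random profile, is at least $N(b-2\rho)(1-\rho)^2p_J$.*

*Proof.* Condition on $K_1,\dots,K_{i-1}$ with $\tau\ge i$, and consider the end of burst $i$. In expectation, the current batches contain at least $NJb(1-p_J)$ conversations that have had only one turn. At most $N$ of them are resident. Since $Jb-1=b-\rho$ and $Jbp_J\le\rho$, at least $N(b-2\rho)$ of them are evicted in expectation.

Consider an evicted conversation of this kind in workflow $c$. Every pause since its arrival has had length at most $\Gamma^{2c-2}$, so its age is at most $2n\Gamma^{2c-2}$. If $K_i\ge c$, the coming pause lasts at least $\Gamma^{2c}$. By (5), the conversation then returns during that pause with conditional probability at least $(1-\rho)p_c$.

The variable $K_i$ is independent of everything that the policy has observed and of the conversations already present. So each such conversation causes a miss in pause $i$ with probability at least $\rho^{c-1}(1-\rho)p_c=(1-\rho)p_1$. Summing over rounds gives at least $N(b-2\rho)(1-\rho)p_1\mathbb E[\tau]$ expected misses. Finally,
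$$
\mathbb E[\tau]=\frac{1-(1-\rho^{J-1})^n}{\rho^{J-1}}\ge\frac{1-e^{-1/\rho}}{\rho^{J-1}}\ge(1-\rho)\frac{p_J}{p_1}.\qquad\square
$$

### C.3 Informed Quotas

Arrange the batches in a tree. The root is the unique batch of workflow $J$. The parent of a workflow-$(c-1)$ batch is the workflow-$c$ batch that is current during its burst. The root-to-leaf paths are then the sets of current batches of the different rounds.

Give each workflow-$c$ batch the weight $p_c$. A *cut* is a set of batches that meets every root-to-leaf path. Let $X\ge p_1$ be the minimum weight of a cut.

**Lemma C.2.** *For each outcome of the profile, some quota policy has at most $(1+\rho)NbX+o(N)$ expected misses.*

*Proof.* Fix a cut of weight $X$. Give a workflow quota $0$ while its current batch lies in the cut, and quota $\lfloor N/(J-1)\rfloor$ otherwise. At least one quota is zero at all times, so the schedule is feasible. The batches in the cut cause at most $NbX$ expected misses.

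Consider a workflow-$c$ batch outside the cut. The workflow-$c$ sessions accessed while it is current occupy at most one block per conversation of the batch, plus two blocks per two-turn conversation of the workflow. The mean of this bound is at most
$$
Nb(1+2np_J)=\frac{N(1-\rho^2)}{J-1}.
$$
By the law of large numbers, the bound is below the quota with probability tending to one. In that event, LRU evicts no session of the batch while the batch is current. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(N)$ expected misses.

The batch ceases to be current only after a pause of length at least $\Gamma^{2c}$. A conversation returns later than that with probability at most $e^{-\Gamma}$. By (5), the late returns of all batches contribute at most $NbnJe^{-\Gamma}\le\rho NbX$ expected misses. $\square$

**Lemma C.3.** *As $J\to\infty$, we have $p_J/\mathbb E[X]\ge\ln J+\ln\ln J-o(1)$.*

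*Proof.* Removing the limit $n$ on the number of rounds only adds paths to the tree, so it cannot decrease $X$. We work without this limit.

A workflow-$(c-1)$ batch ends with the first round in which $K_i\ge c-1$. Independently of its subtree, that round has $K_i\ge c$ with probability $\rho$. Thus a workflow-$c$ batch has a geometric number $G\ge1$ of children, with mean $1/\rho$. Their subtrees are i.i.d. and independent of $G$.

Let $X_c$ be the minimum weight of a cut of the subtree of a workflow-$c$ batch, divided by $p_c$. Then $X_1=1$ and
$$
X_c\overset{d}{=}\min\Big\{1,\ \rho\sum_{i=1}^GX_{c-1}^{(i)}\Big\}.
$$
Let $v_c=\mathbb E[X_c]$, and let $\xi$ be a standard exponential variable. The variable $\rho G$ is stochastically smaller than $\rho+\xi$. Applying Jensen's inequality given $G$, we obtain
$$
v_c\le\rho+\varphi(v_{c-1}),\qquad\text{where }\varphi(v):=\mathbb E[\min\{1,v\xi\}]=v(1-e^{-1/v}).
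$$
The function $\varphi$ is increasing and $1$-Lipschitz. By induction, $v_J\le J\rho+1/u_J$, where $u_1=1$ and $u_{c+1}=u_c/(1-e^{-u_c})$.

Since $u_{c+1}\ge u_c+u_ce^{-u_c}$, we have $e^{u_{c+1}}\ge e^{u_c}+u_c$. As $u_c\ge1$, this first gives $u_c\ge\ln c$. Using the inequality once more gives
$$
e^{u_J}\ge\sum_{c<J}\ln c=(1-o(1))\,J\ln J.
$$
The lemma follows because $J\rho=1/J$ and $\mathbb E[X]\le p_Jv_J$. $\square$

### C.4 Completing the Proofs

Define
$$
r_J:=\frac{(b-2\rho)(1-\rho)^2}{(1+\rho)\,b}\cdot\frac{p_J}{\mathbb E[X]}.
$$
The first factor is $1-O(1/J)$. By Lemma C.3, $r_J\ge\ln J+\ln\ln J-o(1)$.

Fix a blind policy $\pi$. By Lemma C.1, for every $N$ some outcome of the profile satisfies
$$
\mathbb E[\text{number of misses of }\pi]\ge r_J\,(1+\rho)NbX. \tag{6}
$$
There are finitely many outcomes, so one of them satisfies (6) for infinitely many $N$. For a fixed profile, $\mathbb E[Q]/N$ does not depend on $N$. Comparing (6) with Lemma C.2 proves Theorem 2(b).

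For Theorem 1(b), let $J$ be the largest integer with $6J^{6J+1}\le1/m$. Then $\ln(1/m)=(6+o(1))J\ln J$. Hence, for sufficiently small $m$,
$$
r_J\ge\ln\ln(1/m)-\ln6-o(1)\ge\ln\ln(1/m)-2.
$$

The choice of $J$ also means that $m\le p_1/(3nJ)$. Each conversation requests at most three blocks. Every outcome therefore has
$$
\mathbb E[Q]\le3nJNb\le\frac{(1+\rho)NbX}{m}.
$$
Add one more workflow, whose conversations consist of a single turn of one block. For each outcome, let this workflow arrive after the last pause, in the amount that makes $\mathbb E[Q]=(1+\rho)NbX/m$.

Lemma C.1 is unaffected, since it counts only earlier misses. Lemma C.2 holds with quota zero for the new workflow. Every outcome now has $m^*(\lambda)\le m$. As before, some outcome satisfies (6) for infinitely many $N$, and for this outcome $m^\pi(\lambda)\ge r_Jm$. This proves Theorem 1(b). $\square$
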